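\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{A Short Equilibrium Proof for the ABSNFT Repurchase Scheme Based on Break-Even Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Equilibrium Proof for ABSNFT}
\institute{}
\maketitle

\begin{abstract}
A Non-Fungible Token (NFT) that has been split into shares can be restored only after one holder buys out the others. In the ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong, the minority holders bid first and the majority holder answers with a single bid. For integer values and bids under complete information, those authors identify a Stackelberg equilibrium with any number of minority holders. This work gives a shorter proof of their theorem, which uses only the sign of the majority holder's profit in each trade. A few more lines show that a deviating coalition of minority holders strictly loses in total, and repair a step in the original argument. The same price comparison also proves their results on the repeated two-player game with distinct values, where an equilibrium is a pair of mutual best replies.
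\end{abstract}

\section{Introduction}

A Non-Fungible Token (NFT) is indivisible, so an expensive one is hard to trade. The ABSNFT scheme of Chen et al.~\cite{absnft} splits the token into fungible shares and lets a majority holder $N_0$ start a repurchase. Each other holder submits a bid, and $N_0$ then submits one bid against all of them. He buys from those whom he matches or outbids, and must sell to the rest.

The general equilibrium theorem for this process is \cite[Theorem~6]{absnft}. Suppose that values and bids are integers, information is complete, and $N_0$ values a share at $v_0$. Then it is a Stackelberg equilibrium for the holders with values above $v_0$ to bid $v_0+1$ and for everyone else to bid $v_0$.

The difficulty is that one changed bid may move the answer of $N_0$, and with it the price of every trade. The proof in~\cite{absnft} first solves both stages of the two-player game (Lemmas~1 and~2 there). It then carries the best response over to many players (Lemma~7) and bounds the utility of a coalition by a chain of welfare inequalities (Lemma~8 and Appendix~C).

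\subsection{Main Contributions}

We replace this route with one observation: \emph{$N_0$ can always avoid a loss, and he can never profit from a holder who follows the equilibrium, so he takes no loss on a lone deviator.} In the model above, we obtain the following.

\begin{itemize}
\item Firstly, we prove the multi-player theorem directly, for all share holdings and every way in which $N_0$ may break ties (Theorem~\ref{thm:main}). We need no formula for his response to a deviation, no solution of the two-player game, and no welfare bound.

\item Secondly, we prove the strict collusion inequality of \cite[Lemma~8]{absnft} in one paragraph (Theorem~\ref{thm:coalition}). The two-player results \cite[Theorems~1 and~2]{absnft} become a corollary.

\item Thirdly, we give short proofs of \cite[Theorems~4 and~5]{absnft}, on the repeated two-player game with distinct values (Theorems~\ref{thm:owner} and~\ref{thm:repeated}). The multi-player proof does not depend on this part.
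\end{itemize}

\subsection{Related Works}

Two lines of work are relevant: buy-sell clauses and ABSNFT itself.

Under a buy-sell clause, one partner names a price and the other chooses whether to buy or to sell~\cite{brooks,frutos}. This is a form of divide-and-choose, where it is classical that an informed divider should leave the chooser indifferent~\cite{crawford}. Our break-even prices are an instance of that idea. Danino, Koren and Madmon~\cite{danino} extend the clause to many owners and prove weak group strategyproofness. Their mechanism has simultaneous bids and a common price, so it defines a different game.

The closest work is~\cite{absnft}, which contains the only earlier proof of the theorem known to us. The model and the equilibria come from that paper, as does the remark that a truthful bid never loses. Its Appendix~C already compares the best response with the bid $v_0$ and adds up the utilities of the two sides of a trade. Our simplification is to use that the best profit against an equilibrium bid is exactly zero. The comparison then becomes a bound on the deviator's price, which proves the theorem at once. We add up utilities only in Theorem~\ref{thm:coalition} and in Theorem~\ref{thm:owner}, whose proof condenses the original one. No result of~\cite{absnft} is assumed.

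Section~\ref{sec:scheme} describes the scheme and proves our only lemma. Sections~\ref{sec:multi} and~\ref{sec:repeated} treat the multi-player game and the repeated game. Section~\ref{sec:discussion} comments on the proof, and Section~\ref{sec:conclusion} concludes.

\section{NFT Repurchase Scheme}\label{sec:scheme}

This section recalls the mechanism of~\cite{absnft} and examines a single trade.

\subsection{Basic Setting}

There are participants $N_0,N_1,\dots,N_k$, where $k\geq1$. Participant $N_i$ holds $m_i\geq1$ of the $M$ shares, values each share at $v_i\in\{1,2,\dots\}$, and makes a bid $p_i\in\{0,1,\dots\}$. Participant $N_0$ holds more than $M/2$ shares.

\begin{mechanism}\label{mech}
{\bf (Repurchase Mechanism~\cite{absnft})}
Each $N_i$ with $i\geq1$ trades $m_i$ shares with $N_0$ at the unit price $q_i=(p_0+p_i)/2$.
\begin{itemize}
\item If $p_i\leq p_0$, then $N_i$ sells to $N_0$.
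\item If $p_i>p_0$, then $N_i$ buys from $N_0$, who receives only $q_i-\frac12$ per share.
\end{itemize}
\end{mechanism}

The utilities $U_0^i=U_0^i(p_0,p_i)$ of $N_0$ and $U_i=U_i(p_0,p_i)$ of $N_i$ in this trade are
\begin{equation}\label{eq:utility}
(U_0^i,\;U_i)=
\begin{cases}
m_i\,(v_0-q_i,\;\; q_i-v_i) & \text{if } p_i\leq p_0;\\
m_i\,(q_i-v_0-\frac12,\;\; v_i-q_i) & \text{if } p_i>p_0.
\end{cases}
\end{equation}
The total utility of $N_0$ is $U_0=\sum_{i=1}^k U_0^i$.

\subsection{Break-Even Prices}

By (\ref{eq:utility}), $N_0$ breaks even when $N_i$ sells at $v_0$ or buys at $v_0+\frac12$. If $p_0=v_0$, these two trades result from the bids $p_i=v_0$ and $p_i=v_0+1$. We call these two bids \emph{tight}.

\begin{lemma}\label{lem:sign}
For each $i\geq1$:
\begin{enumerate}
\item[(a)] If $p_0=v_0$, then $U_0^i$ is zero when $p_i$ is tight and positive otherwise.
\item[(b)] If $p_0\neq v_0$ and $p_i$ is tight, then $U_0^i<0$.
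\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $2U_0^i/m_i$ equals $v_0-p_i$ for $p_i\leq v_0$, and $p_i-v_0-1$ for $p_i\geq v_0+1$.

(b) If $p_0>v_0$, then $N_0$ buys at $q_i>v_0$. If $p_0<v_0$, then he sells at $q_i\leq v_0$. \qed
\end{proof}

\section{Multi-Player Repurchase Stackelberg Game}\label{sec:multi}

This section studies the game with complete information. The leaders $N_1,\dots,N_k$ choose $\mathbf p=(p_1,\dots,p_k)$ in Stage~I. In Stage~II the follower $N_0$ sees $\mathbf p$ and chooses a \emph{best response}, that is, a bid maximizing $U_0$. One exists, because $U_0$ decreases in $p_0$ once $p_0\geq\max_{i\geq1}p_i$. Fix any rule $R$ that assigns a best response to each $\mathbf p$. The profile $(R(\mathbf p),\mathbf p)$ is a \emph{Stackelberg equilibrium} if no leader gains by changing his own bid when the follower answers by $R$.

\subsection{Analysis of Stackelberg Equilibrium}

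Define $\mathbf p^*=(p_1^*,\dots,p_k^*)$ by
\[
p_i^*=
\begin{cases}
v_0 & \text{if } v_i\leq v_0;\\
v_0+1 & \text{if } v_i\geq v_0+1.
\end{cases}
\]
Against $p_0=v_0$, this bid gives $N_i$ the strictly better of the two break-even trades, selling at $v_0$ and buying at $v_0+\frac12$. His utility is then
\begin{equation}\label{eq:star}
U_i^*=m_i\max\{v_0-v_i,\; v_i-v_0-\tfrac12\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every best-response rule $R$, the profile $(v_0,\mathbf p^*)$ is a Stackelberg equilibrium.
\end{theorem}

\begin{proof}
All bids in $\mathbf p^*$ are tight, so $v_0$ is the unique best response by Lemma~\ref{lem:sign}.

Now let $N_i$ alone change his bid, and let $N_0$ respond. Since $N_0$ could have bid $v_0$, Lemma~\ref{lem:sign}(a) gives $U_0\geq0$. The other leaders' bids are still tight, so $U_0^j\leq0$ for all $j\neq i$ by Lemma~\ref{lem:sign}. Hence $U_0^i\geq0$. By (\ref{eq:utility}), this says that $N_i$ sells at a price of at most $v_0$ or buys at a price of at least $v_0+\frac12$. Neither gives him more than $U_i^*$. \qed
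\end{proof}

\subsection{Analysis of Collusion}

Next we let a group of leaders deviate. The group may include members who keep their bids.

\begin{theorem}\label{thm:coalition}
Let $B\subseteq\{1,\dots,k\}$, and let $\mathbf p\neq\mathbf p^*$ agree with $\mathbf p^*$ outside $B$. For every best response $p_0$ to $\mathbf p$,
\[
\sum_{i\in B}U_i(p_0,p_i)<\sum_{i\in B}U_i^*.
\]
\end{theorem}

\begin{proof}
If all bids in $\mathbf p$ are tight, then $p_0=v_0$ by Lemma~\ref{lem:sign}. Each leader who changed his bid gets the strictly worse break-even trade, and the others are unaffected.

If some bid is not tight, then $U_0>0$ by Lemma~\ref{lem:sign}(a). The bids outside $B$ are tight and give $N_0$ no profit, so $\sum_{i\in B}U_0^i>0$. By (\ref{eq:utility}) and (\ref{eq:star}), we have $U_i+U_0^i\leq U_i^*$ for each $i$. Summing over $B$ gives the claim. \qed
\end{proof}

\begin{corollary}
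The profile $(v_0,\mathbf p^*)$ is also a Nash equilibrium when all bids are simultaneous. If $k=1$, it is the only Stackelberg equilibrium.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} needs only $U_0\geq0$ after the deviation, and this also holds if $N_0$ keeps the bid $v_0$. For $k=1$, Theorem~\ref{thm:coalition} makes $p_1^*$ the leader's unique optimal bid, and $v_0$ is the unique best response to it. \qed
\end{proof}

\section{Repeated Two-Player Stackelberg Game}\label{sec:repeated}

This section turns to the repeated game of~\cite{absnft}. Two players hold positive numbers of shares with an odd total $M$, and information is complete. In each round they run Mechanism~\ref{mech}, with the current minority holder as leader. If the leader sells, the game ends. If he buys, his holding doubles and another round begins.

A player's utility is the sum of his utilities over the rounds. For an infinite play we take the lower limit of the partial sums. As in \cite[Appendix~B]{absnft}, an \emph{equilibrium} is a pair of pure strategies, each a best reply to the other. Subgame perfection is not required.

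We assume distinct values. Call the players $L$ and $H$, with values $v$ and $v+\Delta$, where $\Delta\geq1$. Let $h_n$ be the holding of $H$ after $n$ rounds.

\begin{theorem}\label{thm:owner}
In every equilibrium the game ends after finitely many rounds, and $H$ then holds all shares.
\end{theorem}

\begin{proof}
A player who bids his own value loses nothing in that round, by (\ref{eq:utility}). So both equilibrium utilities are non-negative. Also by (\ref{eq:utility}), the two players' utilities over the first $n$ rounds add up to $\Delta(h_n-h_0)-b_n/2$, where $b_n$ counts the shares bought by leaders. In an infinite play $b_n\geq n$ and $h_n\leq M$, so this sum tends to $-\infty$. In a play that ends with $h_n=0$, it is negative. Both cases are therefore impossible. \qed
\end{proof}

\begin{theorem}\label{thm:repeated}
The following strategies form an equilibrium. Player $L$ always bids $v$. Player $H$ bids $v+1$ as leader. As follower, he answers a bid $p$ with $p$ if $p\leq v$, and with $p-1$ if $p>v$.
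\end{theorem}

Appendix~A proves Theorem~\ref{thm:repeated} by comparing prices with $v$ and $v+\frac12$.

\section{Discussion}\label{sec:discussion}

\subsection{Strictness of the Collusion Inequality}

The last step of \cite[Appendix~C]{absnft} requires
\[
\sum_{i\in B}U_0^i(v_0,p_i^*)<\sum_{i\in B}U_0^i(v_0,p_i).
\]
Both sides are zero when the deviators only switch between $v_0$ and $v_0+1$, so the step fails for those deviations. The stated lemma is nevertheless true: the first case in the proof of Theorem~\ref{thm:coalition} covers exactly these deviations.

\subsection{Leaders with General Preferences}

The proof of Theorem~\ref{thm:main} bounds the deviator's price without using his utility function. Suppose that $N_0$ keeps the utility (\ref{eq:utility}), while each leader has any utility for his own trade that is non-decreasing in the price when he sells and non-increasing when he buys. The same proof then applies, with $p_i^*$ selecting a break-even trade that $N_i$ prefers. This includes a leader who ranks purchases above his budget below all other outcomes. Our proof of Theorem~\ref{thm:coalition}, in contrast, uses the linear utilities.

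\section{Conclusion}\label{sec:conclusion}

Under complete information, the multi-player equilibrium of ABSNFT follows from two sign conditions: the follower cannot lose by bidding his value, and he cannot gain against a tight bid. With one summation, they also show that every deviation by a group of leaders lowers its total utility. We have not treated the Bayesian game in which $v_0$ is private. There the leaders cannot identify the tight bids, and a different argument is needed.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:repeated}}

\begin{proof}
Fix the strategy of $H$. As follower, $L$ faces the tight bid $v+1$ and earns at most zero by Lemma~\ref{lem:sign}. As leader with bid $p$, he sells at $p\leq v$ or buys at $p-\frac12>v$, and again earns at most zero. Bidding $v$ earns exactly zero in every round, so it is a best reply.

Now fix the strategy of $L$. Let $h^*$ be the first term of $h_0,2h_0,4h_0,\dots$ that exceeds $M/2$, so that $h_0\leq h^*<M$. With the stated strategy, $H$ buys $h^*-h_0$ shares at $v+\frac12$ and then the remaining $M-h^*$ shares at $v$. He earns
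\[
W=\Delta(M-h_0)-\tfrac12(h^*-h_0)>0.
\]
With any strategy, since $L$ bids $v$, player $H$ receives at most $v$ per share sold and pays at least $v$ per share bought. He pays at least $v+\frac12$ when he buys as leader. So if he buys $a_n$ shares as leader in the first $n$ rounds, his utility over those rounds is at most
\begin{equation}\label{eq:bound}
\Delta(h_n-h_0)-\tfrac12a_n.
\end{equation}
Until he first holds a majority, each round either doubles his holding or ends the game with $h_n=0$. If the game ends in this way, then (\ref{eq:bound}) is negative. Otherwise he reaches $h^*$. From then on $a_n\geq h^*-h_0$ and $h_n\leq M$, so (\ref{eq:bound}) is at most $W$. Thus no play, finite or infinite, gives him more than $W$. \qed
\end{proof}

\end{document}
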